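# Small Supports Call for Skewed Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) with an i.i.d. random feature at each node approximate minimum dominating sets and maximum matchings almost optimally on graphs of maximum degree $\Delta$, provided that the feature takes very many values. We ask what is possible with only $k$ values, and determine the optimal ratios for all $\Delta$ and $k$ up to absolute constant factors. For dominating sets, the ratio is $\Theta(\Delta^{1/k}\log^{1-1/k}\Delta)$. For matchings, it is $\Theta_k(\Delta^{1+1/(2^{k-1}-1)}/\log^2\Delta)$ for fixed $k\ge2$, and $1+\Theta(\Delta/k)$ once $k\ge 2\log\log\Delta$. For small $k$, the optimal distributions are highly skewed, and uniform features can be exponentially worse. The lower bounds hold at every constant depth and every width.

## 1 Introduction

Deterministic GNNs are weak combinatorial solvers. Their best approximation ratio is $\Delta+1$ for the minimum dominating set problem (MDS), and they have no finite ratio for the maximum matching problem (MM) [2]. Sato, Yamada, and Kashima [1] showed that graph isomorphism networks with random features (rGINs) achieve the ratios $H(\Delta+1)+\varepsilon$ and $1+\varepsilon$, where $H$ is the harmonic number. They stress that the features have constant support, so one network serves graphs of all sizes.

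This constant is large. Their analysis makes all features in a typical receptive field distinct, which for matchings takes at least $\Delta^{2/\varepsilon}$ values. Their experiments use 100 equally likely values. This raises a question: *what ratio can be achieved with $k$ values, and how should the values be distributed?*

In this paper, we answer the question for both problems. Table 1 summarizes the results, which have three notable consequences.

- For MDS, $\Theta(\log\Delta)$ values are necessary and sufficient for the ratio $O(\log\Delta)$. Uniform features need $\Theta(\Delta/\log\Delta)$ values.
- For MM, a fair bit gives the ratio $2^{\Theta(\Delta)}$, whereas the best biased bit gives $\Theta(\Delta^2/\log^2\Delta)$. Further values lower the exponent to $4/3$, $8/7$, $16/15$, and so on.
- For MM and $\varepsilon\le1$, the ratio $1+\varepsilon$ takes $\Theta(\Delta/\varepsilon)$ values.

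**Table 1.** Approximation ratios by support size. The middle columns are new, and each entry there is both an upper and a lower bound.

| | One value [2] | $k$ uniform values | $k$ values, best distribution | Large support [1] |
|---|---|---|---|---|
| MDS | $\Delta+1$ | $\Theta(\log\Delta+\Delta/k)$ | $\Theta(\Delta^{1/k}\log^{1-1/k}\Delta)$ | $H(\Delta+1)+\varepsilon$ |
| MM | $\infty$ | $e^{\Theta(\Delta/k)}$ | $\Theta_k(\Delta^{1+1/(2^{k-1}-1)}/\log^2\Delta)$ for fixed $k$; $1+\Theta(\Delta/k)$ for $k\ge2\log\log\Delta$ | $1+\varepsilon$ |

## 2 Related Work

The closest work is [1], which gives no lower bound on the support. Abboud et al. [4] and Gonon et al. [5] proved universality theorems for GNNs with random features. Nerem et al. [6] quantized continuous features to finitely many colors and derived limits on function approximation across graph sizes. Our subject is instead the approximation ratio for a given support size.

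In distributed computing, Åstrand et al. [7] found optimal local ratios when the input carries a proper or weak 2-coloring. Random features make no such promise. Ghaffari and Kuhn [8] and Seidel et al. [9] studied how limited randomness affects running time. To our knowledge, the trade-offs in Table 1 have not been studied.

**Borrowed techniques.** The symmetry argument goes back to Angluin [10]. The rounding of fractional dominating sets follows Kuhn and Wattenhofer [11], and the doubling algorithm for fractional matchings appears in Fischer [12]. Repeated augmentation along short paths is used in [13, 14]. Comparing a planted instance with a random one is standard [15]. Geometric probability scales are familiar from radio broadcast [16]. Our contributions are the optimal distributions, their analysis in the presence of collisions, and lower bounds against every distribution.

## 3 Background and Notations

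We write $\log$ for $\log_2$, $[k]=\{1,\dots,k\}$, and $x_+=\max\{x,0\}$. Unsubscripted asymptotic notation hides absolute constants unless stated otherwise.

**Assumption (Bounded-Degree Graphs).** Inputs are connected simple graphs with $n$ nodes and maximum degree at most $\Delta$, where $\Delta\ge2$.

**rGINs.** Each node $v$ draws a value $r_v$ independently from a distribution $\mu$. A GIN [3] then computes embeddings $\mathbf z_v$. As in [1], node $v$ is selected if $\mathbf z_v>0.5$, and edge $uv$ is selected if $\mathbf z_u^\top\mathbf z_v>0.5$.

**Definition (Optimal Ratio).** A network is *consistent* if its output is always feasible. It has ratio $\rho$ if, on every input, the expected output size is at most $\rho\,\mathrm{OPT}$ for MDS, or at least $\mathrm{OPT}/\rho$ for MM. Let $\rho_\Pi(\Delta,\mu)$ be the infimum of the ratios of consistent rGINs for problem $\Pi$. Let $\rho_\Pi(\Delta,k)$ be its infimum over distributions with at most $k$ values. By additivity, a ratio also holds on disconnected graphs.

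**Definition (Local Rule).** A *local rule* decides on each node or edge from the isomorphism type of its $L$-hop neighborhood, including features, for some constant $L$.

Every rGIN is a local rule. Our lower bounds hold for all consistent local rules.

**Definition (Finite-State Algorithm).** Each node starts in state $r_v$. In each of a constant number of rounds, it computes a new state from its own state and the multiset of its neighbors' states. Only finitely many states can occur, because the support and the degree are bounded.

**Definition (Safe Edge).** Suppose that every node $v$ has computed a *name* $c_v$. An edge $uv$ is *safe* if:

1. $v$ is the only neighbor of $u$ named $c_v$;
2. $u$ is the only neighbor of $v$ named $c_u$;
3. at least one endpoint shares its name with none of its neighbors outside $\{u,v\}$.

Nodes can recognize safe edges in two rounds and then exchange messages along them, addressed by name.

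**Lemma 3.1.** *An rGIN can output any node set, or any matching of safe edges, computed by a finite-state algorithm. In particular, it can output a matching whose size is at least half the weight of every fractional matching on the safe edges.*

## 4 Main Results

**Intuitive Explanation.** Two nodes with the same neighbors and the same value receive the same output. A dominating set must take both or neither, and a matching can use neither. A group of $m$ such nodes is therefore helped most by a value of probability about $1/m$. The distribution must serve all $m\le\Delta$ at once.

For MDS, the loss is the ratio between consecutive probabilities, which leads to a geometric distribution. For MM, both ends of an edge need a rare value. One value of probability $\pi$ matches roughly an $m\pi^2e^{-2m\pi}$ fraction of $K_{m,m}$. The square leads to a ladder of probabilities in which each gap is the square root of the preceding gap.

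All proofs are in Appendix B.

**Minimum Dominating Set Problems.** The upper bound uses each feature as a single biased coin.

**Lemma 4.1.** *Let $B\ge1$ and $\eta\ge0$. Suppose that for every $p\in[0,1]$, some set of values has probability in $[p,Bp+\eta]$. Then*
$$\rho_{\rm MDS}(\Delta,\mu)\le B\ln(\Delta+1)+(\Delta+1)\eta+1.$$

The next lemma shows that the costs of collisions and of locality multiply.

**Lemma 4.2.** *Let $\Delta$ be sufficiently large, $1\le s\le\Delta/\log\Delta$, and $1\le b\le\sqrt\Delta$. Suppose that, with probability at least $3/4$, every value that occurs among $s$ samples from $\mu$ occurs at least $b$ times. Then $\rho_{\rm MDS}(\Delta,\mu)=\Omega(b\log\Delta)$.*

**Theorem 4.3.** *For all $\Delta\ge2$ and $k\ge1$,*
$$\rho_{\rm MDS}(\Delta,k)=\Theta\big(\Delta^{1/k}\log^{1-1/k}\Delta\big).$$
*Moreover, for $0<\varepsilon\le1$, some $k=O(\varepsilon^{-1}\log\Delta)$ satisfies $\rho_{\rm MDS}(\Delta,k)\le(1+\varepsilon)\ln(\Delta+1)+2$.*

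**Maximum Matching Problems.** One sequence of scales governs both the upper and the lower bound.

**Definition (Ladder).** The *ladder* of integer height $h\ge1$ and real base $\beta\ge2$ consists of
$$\ell=\log\beta,\qquad D=\beta^{2^h-1},\qquad W_j=\beta^{2^{h-j}}\quad(0\le j\le h).$$
Thus $W_0=D\beta$, $W_{j-1}=W_j^2$, and $W_h=\beta$.

**Lemma 4.4.** *Fix a ladder and an integer $0\le t\le\Delta$ with $D\ge\min\{\Delta,16\Delta/t\}$, where $1/0=\infty$. Let $\mu$ have values $j\in[h]$ of probability $\pi_j=\ell W_j/(4D\beta)$, another $t$ values of probability $1/(16\Delta)$ each, and one value with the remaining probability. Then $\rho_{\rm MM}(\Delta,\mu)=O(D\beta/\ell^2)$.*

**Lemma 4.5.** *Fix a ladder with $\beta\ge2^{12}$ and $k^2\le D\le\Delta$. If a consistent local rule for MM with $k$ values has ratio $\rho\le\frac12D\beta/(112\ell)^2$, then*
$$k\ge h+2+\tfrac12(\Delta/\rho-3)_+.$$

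For ratios near one, we let message passing repair collisions. After $L$ rounds, the Weisfeiler–Lehman (WL) color of a node records its previous color and the multiset of its neighbors' previous colors. The initial colors are the features.

**Lemma 4.6.** *Let $\mu$ be uniform on $k\ge2\Delta$ values. For every $L$ and every node $u$, the probability that another node within distance $L$ has the same WL color after $L$ rounds is at most $5\Delta/k$.*

The bound does not depend on $L$. This removes the exponential dependence of the support on $1/\varepsilon$.

**Theorem 4.7.** *Let $\Delta,k\ge2$ and $w=\Delta^{1/(2^{k-1}-1)}$. Then*
$$\rho_{\rm MM}(\Delta,k)-1=\begin{cases}\Theta\big(\Delta w/\log^2w\big)&\text{if }w\ge2,\\[2pt] \Theta\big(\Delta/(k-\log\log\Delta)\big)&\text{if }w<2.\end{cases}$$

**Uniform Features.** The same tools give the cost of the usual choice of distribution.

**Theorem 4.8.** *If $\mu$ is uniform on $k\ge2$ values, then*
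$$\rho_{\rm MDS}(\Delta,\mu)=\Theta(\log\Delta+\Delta/k),\qquad \rho_{\rm MM}(\Delta,\mu)=e^{\Theta(\Delta/k)}.$$

## 5 Conclusion

We determined, up to constant factors, how the approximation ratios of rGINs depend on the number of feature values. When values are scarce, they should be spread over many probability scales. Our results concern expressive power, and we ran no experiments. The leading constants remain open, as does whether training finds the networks constructed here.

## A More Discussion on Assumptions

The distribution, depth, and width may depend on $\Delta$, $k$, and the accuracy, but not on $n$. The parameter $k$ counts feature values, not the coin flips used to sample them. Our networks are consistent without the optional collision-correction step of [1]. The lower bounds allow that step, since it is local.

We state ratios in expectation. For a fixed network, the output size is a sum of indicators, each dependent on boundedly many others, so its variance is at most linear in $n$. Since $\mathrm{OPT}=\Omega(n/\Delta)$ on connected graphs with an edge, each upper bound also holds, with any fixed slack, with probability tending to one as $n\to\infty$.

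The matching lower bounds use the small graphs $K_{m,m}$ only through inequality (2) below. Replacing each node of a long even cycle by $m\le\Delta/2$ copies gives the same inequality, up to a factor of two, on arbitrarily large connected graphs.

## B Proofs

We use the Chernoff bound $\Pr[X<\mathbb EX/2]\le e^{-\mathbb EX/8}$ for binomial $X$.

### Proof of Lemma 3.1

Encode states by standard basis vectors. The sum $(\Delta+1)\mathbf z_v+\sum_{u\in\mathcal N(v)}\mathbf z_u$ determines both the state of $v$ and the multiset of neighboring states. It takes finitely many values, so a perceptron can realize any update, as in [3]. This handles node sets.

For a matching, give unmatched nodes the zero vector. If $u$ is matched to $v$, let $\mathbf e$ be the basis vector indexed by the unordered pair $\{c_u,c_v\}$. Put $\mathbf z_u=\mathbf e/2$ if a neighbor of $u$ other than $v$ is named $c_u$, and $\mathbf z_u=2\mathbf e$ otherwise. By condition 3, matched edges have inner product at least $1$. Suppose that another edge $ux$ has nonzero inner product. Then $c_x\in\{c_u,c_v\}$, and condition 1 forces $c_x=c_u$. Both vectors are then $\mathbf e/2$, so $ux$ is not selected.

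Safe edges with a given pair of names are disjoint. Processing the pairs one at a time therefore builds a maximal matching of safe edges. Its endpoints cover all safe edges, which gives the factor two. ∎

### Proof of Lemma 4.1

We first compute a fractional dominating set. For $x\in[0,1]^V$, put
$$\delta_v=\Big(1-x_v-\sum_{u\in\mathcal N(v)}x_u\Big)_+,\qquad F(x)=\sum_vx_v+K\sum_v\delta_v^2.$$
The function $F$ is convex, $\min F\le\mathrm{OPT}$, and $\nabla F$ is $\Lambda$-Lipschitz with $\Lambda=2K(\Delta+1)^2$. For such a function, $T$ steps of projected gradient descent with step size $1/\Lambda$ leave error at most $\Lambda\|x^0-x^*\|^2/(2T)$, where $x^*$ is a minimizer [17, Theorem 3.1]. Started at $x^0=0$, this is a finite-state algorithm.

For the resulting $x$, the vector $y=x+\delta$ is fractionally dominating. Since $\delta_v\le K\delta_v^2+1/(4K)$,
$$\sum_vy_v\le\mathrm{OPT}+\frac{\Lambda n}{2T}+\frac n{4K}.$$
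As $n\le(\Delta+1)\mathrm{OPT}$, suitable constants $K,T$ make this at most $(1+\varepsilon)\mathrm{OPT}$.

Node $v$ sets $p_v=\min\{1,y_v\ln(\Delta+1)\}$ and joins if $r_v$ lies in the set of values provided for $p_v$. Then all undominated nodes join. A node is undominated after the first step with probability at most $1/(\Delta+1)$. The expected size is thus at most
$$B\ln(\Delta+1)\sum_vy_v+\eta n+\frac n{\Delta+1}.$$
Letting $\varepsilon\to0$ proves the lemma. ∎

### Proof of Lemma 4.2

Fix a consistent local rule. Let $f=\lfloor\frac1{12}\log\Delta\rfloor$, and let $N\to\infty$ through multiples of $8f$.

Given $\Delta$ partitions of $[N]$ into blocks of size $f$, form a graph as follows. Each point of $[N]$ becomes a *group* of $s$ nodes. Each block of each partition becomes one node, adjacent to all nodes in its $f$ groups. The degrees are $\Delta$ and $fs\le\Delta$.

For $G_0$, choose the partitions independently and uniformly. For $G_1$, fix $f$ equal parts of $[N]$, and choose independently and uniformly among partitions whose blocks meet every part once. In $G_1$, take one node from each group of the first part, together with all block nodes of the first partition. This set dominates, so
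$$\mathrm{OPT}(G_1)\le2N/f.\tag{1}$$

Two properties hold with probability $1-o(1)$.

*(a) In both point–block incidence graphs, all but $o(N)$ vertices have a tree neighborhood of any prescribed constant radius.* There are $O_{\Delta,j}(N^j)$ potential cycles through $j$ points, and each has probability $O_{\Delta,j}(N^{-j})$. Markov's inequality gives the claim.

*(b) In $G_0$, every set $I$ of $N/4$ points contains at least $\sqrt\Delta N$ blocks.* Reveal the first $N/(8f)$ blocks of each partition, point by point. Each point lies in $I$ with conditional probability at least $1/8$. The number of blocks inside $I$ therefore dominates a binomial variable with mean $\Delta N8^{-f}/(8f)\ge2\sqrt\Delta N$. Apply the Chernoff bound and a union bound over at most $2^N$ sets.

Fix graphs with these properties. By (a), the output on all but $o(N)$ groups has one distribution, common to both graphs. The same holds for block nodes. Let $a$ be the probability that such a group contains a selected node.

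Suppose that $a\ge1/2$. With probability at least $1/4$, the group contains a selected node and each of its values occurs at least $b$ times. Nodes in a group with equal values have equal outputs. The expected output size on $G_1$ is therefore at least $(1/4-o(1))bN$.

Suppose that $a<1/2$. With probability at least $1/3-o(1)$, at least $N/4$ groups of $G_0$ contain no selected node. Each block consisting of these groups must select its own node. By (b), the expected number of selected block nodes is at least $(1/3-o(1))\sqrt\Delta N$ on $G_0$, and hence on $G_1$.

In both cases, (1) shows that the ratio is at least $bf/8$. ∎

### Proof of Theorem 4.3

*Upper bounds.* The distribution on $[k]$ with $\Pr[r\ge i]=B^{1-i}$ satisfies Lemma 4.1 with $\eta=B^{1-k}$. The choice
$$B=(\Delta/\log\Delta)^{1/k}$$
gives the ratio $O(B\log\Delta)$, as required. The last assertion follows by taking instead $B=1+\varepsilon$ and the least $k$ with $B^{k-1}\ge\Delta+1$.

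*Lower bound.* Keep $B=(\Delta/\log\Delta)^{1/k}$. We may assume that $\Delta$ is large. If $k=1$, all nodes of $K_{\Delta+1}$ must be selected. Let $k\ge2$, so that $B\le\sqrt\Delta$. If $B<1000$, apply Lemma 4.2 with $s=b=1$.

Otherwise, sort the probabilities as $\pi_1\ge\dots\ge\pi_k\ge0$ and put
$$T_i=\max\{\pi_{i+1}+\dots+\pi_k,\ B^{-k}\}\qquad(0\le i\le k).$$
Since $T_0=T_kB^k=1$, the minimum of $T_iB^i$ is attained at some $i\ge1$. Write $\tau=T_i$, so that $B^{-k}\le\tau\le1/B$.

For $1\le j\le i$, minimality gives $T_{i-j}\ge B^j\tau>B^{-k}$. Thus $T_{i-j}$ equals its tail sum, which is at most $j\pi_{i-j+1}+\tau$. It follows that
$$\pi_{i-j+1}\ge(B^j-1)\tau/j\ge jB\tau/2.$$

Take $s=\lfloor1/(8\tau)\rfloor$, which lies between $1/(16\tau)$ and $\Delta/\log\Delta$. Among $s$ samples, a value of index greater than $i$ occurs with probability at most $1/8$. Value $i-j+1$ has expected count at least $jB/32$. Hence some value of index at most $i$ occurs fewer than $B/64$ times with probability at most $\sum_{j\ge1}e^{-jB/256}<1/8$. Lemma 4.2 with $b=B/64$ gives $\Omega(B\log\Delta)$. ∎

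### Proof of Lemma 4.4

Put $a_j=D\beta/W_j$. Then $a_0=1$, $a_h=D$, $a_j/a_{j-1}=W_j\ge2$, and $\pi_j=\ell/(4a_j)$. Since $\pi_1=\ell/(4W_1)\le1/4$, the ladder values have total probability at most $1/2$. The $t$ *extra* values have total probability $\theta=t/(16\Delta)\le1/16$. Thus $\mu$ is well defined.

*A deterministic fractional matching.* Start with $y_e=1/\Delta$ on every edge. Call a node *full* if its incident weights sum to more than $1/2$. For $J=\lceil\log\Delta\rceil$ rounds, double the weight of each edge with no full endpoint. All loads remain at most one. At the end, the full nodes cover all edges, so
$$\sum_ey_e\ge\mathrm{OPT}/4.$$

Let $j_v$ be the number of rounds performed before $v$ is first full, or $J$ if it never is. Put $m_v=\Delta2^{-j_v}$. The *scale* of edge $uv$ is
$$1/y_{uv}=\max\{m_u,m_v\}\in[1,\Delta].$$
Edge weights are determined by endpoint states, so this is a finite-state algorithm. A node has at most $m$ edges of scale $m$.

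Use the names $c_v=(m_v,r_v)$. By Lemma 3.1, it suffices to exhibit a random fractional matching $x$ on safe edges with $\mathbb Ex_e=\Omega(\phi y_e)$, where $\phi=\ell^2/(32D\beta)$. The network need not compute $x$.

*Scales at most $D$.* Assign each such scale $m$ to one $j\in[h]$ with $a_{j-1}\le m\le a_j$. Define
$$\gamma_j(m)=m\pi_j^2\,2^{-4m\pi_j}.$$
We have $\gamma_j(a_{j-1})=2\phi\,2^{-\ell/W_j}\ge\phi$ and $\gamma_j(a_j)=\ell^2/(16a_j\beta)\ge\phi$. By log-concavity, $\gamma_j\ge\phi$ on $[a_{j-1},a_j]$.

The ratio $\gamma_j(2m)/\gamma_j(m)=2^{1-4m\pi_j}$ is at least $\sqrt2$ when $4m\pi_j\le1/2$, and at most $1/2$ when $4m\pi_j\ge2$. At most two scales lie between these ranges. Summing two geometric series gives
$$\sum_{m\text{ assigned to }j}\frac\phi{\gamma_j(m)}\le\frac1{1-2^{-1/2}}+2+2<8.$$

Call an edge of scale $m$ *active* if both endpoints have the assigned value $j$, and no other scale-$m$ edge at either endpoint leads to a node of value $j$.

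An active edge $uv$ is safe. Indeed, a neighbor violating condition 1 or 2 would have value $j$ and be joined by a scale-$m$ edge. The same argument gives condition 3 at an endpoint $v$ with $m_v=m$.

Since $1-\pi\ge4^{-\pi}$ for $0\le\pi\le1/2$, the edge is active with probability at least $\pi_j^2(1-\pi_j)^{2m}\ge\gamma_j(m)y_e$. Give active edges weight $x_e=\phi/(8\gamma_j(m))$, and other edges weight zero. A node of value $j$ meets at most one active edge at each scale assigned to $j$, and none at other scales. Its load is therefore at most one, and $\mathbb Ex_e\ge\phi y_e/8$.

*Scales above $D$.* If these exist, then $D\ge1/\theta$, so their edges have $y_e\le\theta$. Call such an edge a *candidate* if both endpoints have extra values. A candidate $uv$ is *active* if:

- no node outside $\{u,v\}$ adjacent to $u$ or $v$ has value $r_u$ or $r_v$;
- the other candidates at $u$ and $v$ have total $y$-weight at most $8\theta$.

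Condition on $r_u$ and $r_v$. The first requirement fails with probability at most $2\Delta\cdot2/(16\Delta)=1/4$. The weight in the second has mean at most $2\theta$, so that requirement also fails with probability at most $1/4$.

Active edges are safe. Give them weight $x_e=y_e/(9\theta)$, and other edges weight zero. The second requirement keeps all loads at most one, and
$$\mathbb Ex_e\ge\theta y_e/18\ge y_e/(18D)=\Omega(\phi y_e).$$
The two constructions use nodes with different values, so their sum is a fractional matching. ∎

### Proof of Lemma 4.5

Let $q_m=\sum_\pi\pi(1-\pi)^{m-1}$, where the sum runs over the probabilities of the values. This is the probability that a given one of $m$ samples is unique.

In $K_{m,m}$, a node cannot be matched if another node on its side has the same value, since both would select the same partner. Let $S,S'$ count the nodes whose values are unique on their respective sides. The output has size at most $\min\{S,S'\}\le SS'$. These variables are independent with mean $mq_m$. Thus every consistent local rule of ratio $\rho$ satisfies
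$$q_m\ge1/\rho\quad\text{and}\quad mq_m^2\ge1/\rho\qquad(1\le m\le\Delta).\tag{2}$$

*Windows.* Put $R=D\beta/(112\ell)^2\ge2\rho$, and define
$$\ell_j=\log W_j,\qquad x_j=\frac{4^{h-j}D\beta}{W_j},\qquad \tau_j=\frac12\sqrt{\frac{x_j}R}=\frac{56\ell_j}{\sqrt{W_j}},\qquad b_j=\frac{4\ell_j}{x_j}.$$
Then $4\le x_0<\dots<x_h=D$, $b_{j+1}\le b_j/7$, and $x_jb_{j+1}=\tau_j/7$.

Split $(0,1]$ into the windows $I_0=(b_1,1]$, $I_j=(b_{j+1},b_j]$ for $0<j<h$, and $I_h=(0,b_h]$. Since $b_1\le4\ell/\sqrt{D\beta}<1/k$, the largest probability lies in $I_0$.

Let $\psi(\sigma)=\sigma e^{-\sigma/2}$, which is at most $\min\{\sigma,1,2e^{-\sigma/4}\}$. If $\pi\in I_i$ and $i>j$, then
$$\psi(x_j\pi)\le x_j\pi\le7^{-(i-j)}\tau_j.\tag{3}$$
If $\pi\in I_i$ and $i<j$, then $\pi>b_{i+1}\ge(j-i)b_j$. Hence, for all $x\ge x_j$,
$$\psi(x\pi)\le2W_j^{-(j-i)}\le7^{-(j-i)}\min\{1,\tau_j\}.\tag{4}$$

*One requirement per window.* Delete one most likely value, and write $\sum'$ for sums over the others. For $j\ge1$, apply (2) with $m=\lceil x_j\rceil$. Since $m\le2x_j$ and $m-1\ge x_j/2$,
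$$\sum_\pi\psi(x_j\pi)\ge x_jq_m\ge\sqrt{x_j/(2\rho)}\ge2\tau_j.$$
By (4), the deleted value contributes at most $\tau_j$. Therefore $\sum'\psi(x_j\pi)\ge\tau_j$.

For $j=0$, we have $1/\sqrt R\le q_2=1-\sum\pi^2\le2\sum'\pi$. Therefore $\sum'x_0\pi\ge\tau_0$.

*Counting values.* Let $n_i$ count the remaining values with probability in $I_i$. Put $X=\sum_i(n_i-1)_+$, and let $Z$ count the indices with $n_i=0$. If $n_j=0$, its requirement together with (3) and (4) gives
$$1\le\sum_{i\ne j}n_i7^{-|i-j|}\le\frac13+\sum_{i\ne j}(n_i-1)_+7^{-|i-j|}.$$
Summing over these $j$ yields $2Z/3\le X/3$. Consequently,
$$k-1\ge\sum_in_i=h+1-Z+X\ge h+1+X/2.$$

Finally, use (2) with $m=\Delta$. Bound the deleted value and the $X$ surplus values by $\psi\le1$, and apply (4) with $j=h$ to one value in each occupied window $I_i$ with $i<h$. This gives
$$\Delta/\rho\le\sum_\pi\psi(\Delta\pi)\le1+X+\sum_{i\le h}7^{-(h-i)}\le X+3.$$
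The last two inequalities prove the lemma. ∎

### Proof of Lemma 4.6

Put $\lambda=\Delta/k\le1/2$, and let $S_i$ be the set of nodes at distance $i$ from $u$. Fix $v\ne u$ within distance $L$.

Let $\omega_i(x)$ be the number of length-$i$ walks from $u$ to $x$, minus the number from $v$ to $x$. For $i\le L$, a WL color determines how many length-$i$ walks end at each value. Equal colors therefore imply the events
$$\mathcal E_i:\quad\sum_x\omega_i(x)\,\mathbf e_{r_x}=0\qquad(0\le i\le L).$$

Let $P_i=\{x\in S_i:\operatorname{dist}(v,x)>i\}$. On $P_i$, the function $\omega_i$ is positive and $\omega_0,\dots,\omega_{i-1}$ vanish. Condition on all features except those of one or two nodes of $P_i$. This determines the earlier events. Equation $\mathcal E_i$ has at most one solution for one free value, and at most two for two free values. Given the earlier events, its probability is thus at most $1/k$ if $P_i\neq\emptyset$, and at most $2/k^2\le1/(k\Delta)$ if $|P_i|\ge2$.

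Write $\operatorname{dist}(u,v)$ as $2j+1$ or $2j+2$. Then $P_i=S_i\ne\emptyset$ for $i\le j$. Because $|S_i|\le\Delta|S_{i-1}|$, we have $|S_j|\le\Delta^{\#\{i\le j:\,|S_i|\ge2\}}$. Hence
$$\Pr[\mathcal E_0\cap\dots\cap\mathcal E_j]\le k^{-j-1}/|S_j|.$$
We sum over three kinds of nodes $v$.

- There are at most $|S_j|\Delta^{j+1}$ nodes at distance $2j+1$. They contribute at most $\lambda^{j+1}$.
- There are at most $|S_j|\Delta^{j+2}$ nodes at distance $2j+2$ with $P_{j+1}\ne\emptyset$. Event $\mathcal E_{j+1}$ gives another factor $1/k$, so they contribute at most $\lambda^{j+2}$.
- Every other node at distance $2j+2$ is at distance exactly $j+1$ from each node of $S_{j+1}$. Fixing one node of $S_{j+1}$ shows that there are at most $\Delta^{j+1}$ of them. They contribute at most $\lambda^{j+1}$.

The total is at most $(2\lambda+\lambda^2)/(1-\lambda)\le5\lambda$. ∎

### Proof of Theorem 4.7

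Put $\kappa=k-\log\log\Delta$. Note that $w<2$ implies $\kappa>1$, and $w\ge2$ implies $\kappa\le2$.

*Upper bound for $w\ge2$.* Apply Lemma 4.4 with $h=k-1$, $\beta=w$, and $t=0$. Here $D=\Delta$.

*Upper bound for $w<2$ and $k\le20\Delta$.* For $D\ge2$, let $h(D)$ be the largest integer $h$ with $2^h-1\le\log D$. The corresponding base $D^{1/(2^h-1)}$ lies in $[2,8]$. We have $h(\Delta)\le\min\{k-2,\log\log\Delta+1\}$, so
$$k-1-h(\Delta)\ge\max\{1,\kappa-2\}\ge\kappa/3.$$
Take $t=\min\{\Delta,k-1-h(\Delta)\}$, $D=\min\{\Delta,16\Delta/t\}$, and $h=h(D)$. Lemma 4.4 uses at most $k$ values and gives the ratio $O(D)=O(\Delta/\kappa)$.

*Upper bound for $k>20\Delta$.* Use uniform features. Fix an integer $T\ge3$, put $L=2T$, and name the nodes by their WL colors after $L$ rounds.

Start from the empty matching. A *sweep* runs through all sequences of between $2$ and $L$ distinct names. For each sequence, it augments along all augmenting paths of safe edges with that name sequence. If two such paths share a node, it has the same position in both, and safety forces the paths to coincide. Simultaneous augmentation is therefore valid. A forward and a backward pass of messages implement it.

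Call a node *good* if its name is unique within distance $L$. Let $M^*$ be a maximum matching on the good nodes. All edges between good nodes are safe, and Lemma 4.6 gives
$$\mathbb E|M^*|\ge(1-10\Delta/k)\mathrm{OPT}.$$

Suppose that a sweep starts with a matching $M$ of size less than $(1-2/T)|M^*|$. Then $M\triangle M^*$ contains more than $2|M^*|/T$ disjoint augmenting paths. At most $|M^*|/T$ of them have more than $L$ nodes. All their nodes are covered by $M^*$ and hence are good, so each short path has distinct names.

Every short path meets a path augmented during the sweep, since otherwise it would itself be augmented at its turn. An augmented path meets at most $L$ of them. The sweep thus gains at least $|M^*|/(TL)$ edges. After $TL$ sweeps, the matching has size at least $(1-2/T)|M^*|$. Letting $T\to\infty$ gives
$$\rho_{\rm MM}(\Delta,\mu)\le(1-10\Delta/k)^{-1}\le1+20\Delta/k.\tag{5}$$
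This suffices because $\kappa\le k$.

*Lower bounds.* Consider a rule of ratio $\rho$. The values of probability at least $1/(2k)$ have total probability at least $1/2$. By (2),
$$\rho-1\ge1-q_\Delta\ge\tfrac12\big(1-e^{-(\Delta-1)/(2k)}\big).$$
At most $k$ samples can be unique, so $\Delta q_\Delta\le k$ and $\rho\ge\Delta/k$. Together these give $\rho-1=\Omega(\Delta/k)$. This proves the claim when $\Delta$ is bounded or $k>2\log\log\Delta$.

Assume now that $\Delta$ is large and $k\le2\log\log\Delta$. Then $\rho\ge\sqrt\Delta\ge\max\{k^2,2^{24}\}$, so it suffices to bound $\rho$ in place of $\rho-1$.

If $w\ge2^{12}$, use the ladder with $h=k-1$ and $\beta=w$. The conclusion of Lemma 4.5 is false for this ladder. Hence $\rho>\frac12\Delta w/(112\log w)^2$.

If $w<2^{12}$, we must show $\rho=\Omega(\Delta/\max\{1,\kappa\})$, and we may assume $\rho\le\Delta$. Take $D=\rho$ and the largest $h$ for which $\beta=\rho^{1/(2^h-1)}\ge2^{24}$. Then $\beta\ge2(112\log\beta)^2$, so Lemma 4.5 applies. Maximality gives $2^{h+1}>(\log\Delta)/48$, and hence $h>\log\log\Delta-7$. Therefore
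$$\Delta/\rho\le3+2(k-h-2)\le2\kappa+13.\qquad∎$$

### Proof of Theorem 4.8

For MDS, Lemma 4.1 with $B=1$ and $\eta=1/k$ gives the upper bound. Theorem 4.3 gives the lower bound $\Omega(\log\Delta)$. It remains to consider $\Delta/k\ge16\log\Delta$. In $K_{\Delta+1}$, every value then occurs at least $\Delta/(2k)$ times with probability at least $1-ke^{-\Delta/(8k)}\ge1/2$. The output contains all nodes of some value, whereas $\mathrm{OPT}=1$. This gives $\Omega(\Delta/k)$.

For MM, (2) gives $\rho\ge(1-1/k)^{-(\Delta-1)}\ge e^{\Delta/(2k)}$. If $k>20\Delta$, (5) is the required upper bound. Otherwise, use the features themselves as names. For an edge $uv$, let $Y$ be the fraction of values absent from the other neighbors of $u$ and $v$. The edge is safe with probability at least
$$\mathbb EY^2\ge(\mathbb EY)^2\ge(1-1/k)^{4\Delta}.$$
Applying Lemma 3.1 to the safe edges of a fixed maximum matching gives the ratio $2(1-1/k)^{-4\Delta}=e^{O(\Delta/k)}$. ∎
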